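# Linear models are nearly optimal against every GNN on sparse contextual block models

Claude

*Autonomous unpublished manuscript*

## Abstract

Brown et al. (2023) proved that, on class-symmetric random graphs, a two-layer graph convolutional network (GCN) without bias never has smaller cost than its linearization. We extend the comparison to all architectures. On the sparse two-class contextual stochastic block model (cSBM), with or without degree correction, local linear models achieve at least $3/4$ of the best possible reduction in squared loss and at least $3/5$ of the best possible reduction in cross-entropy. The competing model may use any depth, biases, activations or global attention. As the edge correlation tends to zero, both fractions improve to an explicit constant $\kappa^*\approx0.800$, which is sharp on trees. For squared loss, $\kappa^*$ is also the exact worst-case ratio of the cSBM at large degree. For the two-layer networks of Brown et al., we determine the optimal accuracy: it lies halfway between the best linear and the best scale-invariant classifier.

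## 1 Introduction

Linear graph filters often compete well with much larger graph neural networks (GNNs). Brown et al. (2023, Theorem 2) explained one case of this. If negating all labels and features preserves the data distribution, then deleting the ReLU from a two-layer bias-free GCN, and halving the output, cannot increase its cross-entropy.

Their argument needs the odd part of the network to be linear and the loss to be convex. A bias or a third layer destroys the first property, and accuracy lacks the second. This leaves open how much a general GNN can gain over a linear model.

In this paper we: (1) find the optimal accuracy of two-layer bias-free GCNs on every class-symmetric model, (2) prove our main result, that on trees and sparse cSBMs linear models come within a small absolute factor of every other model, and (3) identify the sharp factor for weakly correlated edges.

## 2 Previous work

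Zhang, Saxe and Latham (2025) showed that two-layer bias-free ReLU networks express no nonlinear odd function and, from suitable initializations, train like linear networks on symmetric data. They also showed that three layers can express nonlinear odd functions. Wei et al. (2022) compared one round of linear and nonlinear propagation on the cSBM. Baranwal, Fountoulakis and Jagannath (2023) derived a nonlinear message-passing rule for the sparse cSBM, and Baranwal (2026) bounded its error as a function of depth. These works do not give a ratio between linear and optimal performance that is uniform in depth and in the model parameters.

The closest results concern broadcasting on trees. Evans et al. (2000) analyzed linear estimators through electrical conductance, and Lemma 4 below is their construction with Gaussian features added. Pemantle and Peres (2010) showed that conductance decides whether reconstruction is possible. For noiselessly observed leaves, information percolation (Abbe and Boix-Adserà, 2020; Polyanskiy and Wu, 2020) combined with the percolation estimate of Lyons (1992) gives the fraction $1/2$ for squared loss. This is the best earlier constant we know for general trees. Our proof covers such leaves and raises it to $3/4$.

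Gu, Roozbehani and Polyanskiy (2020) bounded tree channels by erasure and binary symmetric channels in the less-noisy order. We use their induction scheme with a Gaussian channel. Gaussian approximation of messages is a standard heuristic (Chung, Richardson and Urbanke, 2001), and Yu and Polyanskiy (2021) developed it near criticality. Our new step is that one form of this approximation is an upper bound on every finite tree.

## 3 Background

### 3.1 Random graph models

A sample consists of a finite graph $G$, a target node $i$, labels $v_j\in\{\pm1\}$ and feature vectors $X(j)$. Its law is *class-symmetric* if it is invariant under $(v,X)\mapsto(-v,-X)$. We use two class-symmetric families. In both, $m$ is a fixed unit vector and the $z_j$ are independent standard Gaussian vectors.

In a **Markov tree model**, $G$ is any finite tree rooted at $i$, and $v_i$ is uniform. Each other node $k$ independently copies its parent's label with probability $(1+\theta_k)/2$, where $|\theta_k|<1$, and flips it otherwise. The features are $X(j)=\mu_jv_jm+z_j$ with $\mu_j\ge0$.

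A **sparse cSBM** has fixed parameters $d>0$, $|\lambda|<\sqrt d$ and $\mu>0$. Put $\theta=\lambda/\sqrt d$. The $n$ nodes have independent uniform labels and i.i.d. positive weights $\omega_j$ of mean one. Edges appear independently with probabilities
$$p_{jk}=\min\{1,\ \omega_j\omega_k\,d(1+\theta v_jv_k)/n\}.$$
The target is uniform and $X(j)=\mu v_jm+z_j$. The *ordinary* cSBM has $\omega_j=1$. Other weight laws give degree correction, including tails of infinite variance.

The *edge correlation* of these models is $\max_k|\theta_k|$ and $|\theta|$, respectively.

### 3.2 Graph neural networks

A *model* is any measurable real function $y(G,i,X)$, so every GNN is a model. It is *linear* if $y=\sum_jw_j(G,i)\cdot X(j)$. It has *radius $\ell$* if it uses only the ball of radius $\ell$ about $i$.

Following Brown et al., a *generalized two-layer GCN without bias* is $y=(\phi'_G\circ\sigma\circ\phi_G)[X](i)$. Here $\sigma$ is the ReLU and $\phi_G,\phi'_G$ are arbitrary graph-dependent linear maps. Its linearization is $L[y]=\frac12(\phi'_G\circ\phi_G)[X](i)$. These linearizations are exactly the linear models.

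With $C(y)=\mathbb E\log(1+e^{-v_iy})$ the cross-entropy, we use three scores:
$$I(y)=\log2-C(y),\qquad Q(y)=1-\mathbb E(v_i-y)^2,\qquad A(y)=\tfrac12+\tfrac12\mathbb E[v_i\operatorname{sgn}y].$$
The first two are the reductions in loss relative to $y=0$. The third is accuracy.

The subscripts "lin" and "all" denote suprema over linear models and over all models. For a sparse cSBM we set
$$Q_{\rm lin}=\sup_\ell\,\liminf_{n\to\infty}\ \sup_{y\text{ linear of radius }\ell}Q(y),\qquad Q_{\rm all}=\limsup_{n\to\infty}\,\sup_yQ(y),$$
and likewise for $I$ and $A$. Thus the linear model must be local, while its competitor sees the whole graph.

## 4 Theoretical results

Section 4.1 keeps the hypotheses of Brown et al. and treats accuracy. Sections 4.2 and 4.3 remove all hypotheses on the architecture.

### 4.1 Accuracy of two-layer GCNs

Let $A_{\rm hom}$ be the best accuracy of a model whose sign is unchanged when $X$ is multiplied by a positive number.

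**Theorem 1.** *On a class-symmetric random graph model, every generalized two-layer GCN $y$ without bias satisfies*
$$A(y)\le\tfrac12\big(A(L[y])+A_{\rm hom}\big).$$
*The supremum of $A(y)$ over these networks equals $\frac12(A_{\rm lin}+A_{\rm hom})$.*

*Proof.* See Appendix A. The even part of the network can turn a linear prediction into a guess, but cannot reverse it. ∎

**Remark 1.** Take a single node with $X=(\cos\alpha,\sin\alpha)$, $\alpha$ uniform, and $v=\operatorname{sgn}\cos3\alpha$, a version of the fan data of Zhang et al. Then $A_{\rm lin}=2/3$ and $A_{\rm hom}=1$, so two-layer networks approach accuracy $5/6$. Optimal cost therefore does not imply optimal accuracy. Also $\mathbb E[vX]=0$, so $I_{\rm lin}=Q_{\rm lin}=0$. A comparison with all models must assume more than class symmetry.

### 4.2 Analysis of arbitrary GNNs

**Theorem 2 (main theorem).** *For every Markov tree model and every sparse cSBM,*
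$$Q_{\rm lin}\ge\tfrac34\,Q_{\rm all},\qquad I_{\rm lin}\ge\tfrac35\,I_{\rm all}.$$
*In the cSBM, linear models of radius $\ell$ attain these bounds up to factors $1-\delta^\ell$ and $(1-\delta^\ell)^2$, respectively, where $\delta=(1+(1-\theta^2)\mu^2)^{-1}$.*

*Proof.* See Appendix B. We compare the exact recursion for the best linear model with the recursion in Theorem 3. ∎

Let $\Gamma_r$ denote the observation $R\sim\mathcal N(rv,r)$ of a uniform sign $v$. Its posterior mean is $\tanh R$. The best scores $Q$ and $I$ available from $\Gamma_r$ are
$$\psi(r)=\mathbb E\tanh^2R,\qquad \mathcal I(r)=\log2-\mathbb E\log(1+e^{-2vR}).$$
The function $\psi$ increases strictly from $0$ to $1$. The observation $\Gamma_\infty$ reveals $v$.

**Theorem 3 (Gaussian comparison).** *In a Markov tree model define, from the leaves upward,*
$$r_j=\mu_j^2+\sum_{k\text{ child of }j}a_k,\qquad\text{where }\psi(a_k)=\theta_k^2\,\psi(r_k).\tag{1}$$
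*Then $Q_{\rm all}\le\psi(r_i)$ and $I_{\rm all}\le\mathcal I(r_i)$. This remains true if the labels of some non-root leaves are revealed, with $r_k=\infty$ at those leaves.*

*Proof.* See Appendix B.1. ∎

**Remark 2.** The linear model in Theorem 2 is given explicitly in Lemma 4. Its weights depend on the local graph structure, as the aggregators of Brown et al. may. We make no claim for plain powers of the adjacency matrix.

### 4.3 The sharp constant

Define
$$\kappa^*=\inf_{r>0}\Big(\frac1{\psi(r)}-\frac1r\Big).$$
We prove that $3/4\le\kappa^*\le14/17$. Numerically, $\kappa^*\approx0.800$, attained near $r=2$.

**Theorem 4.**

1. *As $\bar\theta\to0$, uniformly over Markov tree models and sparse cSBMs with edge correlation at most $\bar\theta$,*
$$Q_{\rm lin}\ge(\kappa^*-o(1))Q_{\rm all},\qquad I_{\rm lin}\ge(\kappa^*-o(1))I_{\rm all},$$
$$A_{\rm all}-A_{\rm lin}\le\frac{\log(1/\kappa^*)}{2\sqrt{2\pi e}}+o(1).$$
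2. *For the ordinary cSBM, $\displaystyle\lim_{d\to\infty}\inf_{\lambda,\mu}Q_{\rm lin}/Q_{\rm all}=\kappa^*$.*
3. *For every $\bar\theta>0$, the infima of $Q_{\rm lin}/Q_{\rm all}$ and of $I_{\rm lin}/I_{\rm all}$ over Markov tree models with edge correlation at most $\bar\theta$ are at most $\kappa^*$.*

*Proof.* See Appendix C. ∎

**Remark 3.** The constant in the accuracy bound is provably below $0.035$ and numerically about $0.027$. Part 3 shows that some loss factor is unavoidable once all architectures are allowed. We do not determine the best constants for unrestricted edge correlation. They lie in $[3/4,\kappa^*]$ for $Q$ and in $[3/5,\kappa^*]$ for $I$.

## 5 Reproducibility statement

All proofs are in the appendices. The values $0.800$ and $0.027$ come from numerical integration, and no proof uses them.

## Appendix A. Analysis of two-layer GCNs

View $X$ as one vector. Put $U=X/\|X\|$, with $U=0$ if $X=0$, and $\eta=\mathbb E[v_i\mid G,i,U]$. By class symmetry, the law of $(G,i,U)$ is invariant under $U\mapsto-U$, and $\eta$ is odd in $U$. Moreover $2A_{\rm hom}-1=\mathbb E|\eta|$.

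**Upper bound.** Since $\sigma(z)=(z+|z|)/2$, we have $y=L+N$, where $L=L[y]$ and $N$ is even and positively homogeneous. Averaging over $\pm U$, as Brown et al. do for the cost, gives
$$2A(y)-1=\tfrac12\mathbb E\big[\eta\,(\operatorname{sgn}(L+N)+\operatorname{sgn}(L-N))\big]=\mathbb E[\chi\,\eta\operatorname{sgn}L].$$
Here $\chi$ is $1$, $\frac12$ or $0$ according as $|N|$ is less than, equal to or greater than $|L|$. Therefore
$$2A(y)-1\le\mathbb E(\eta\operatorname{sgn}L)_+\le\tfrac12\mathbb E[\eta\operatorname{sgn}L]+\tfrac12\mathbb E|\eta|,\tag{2}$$
which is the first claim.

**Sharpness.** Fix $(G,i)$ and a linear $L$. The event $U=0$ contributes nothing, since $\eta=0$ there. By Fubini's theorem, some linear $L'$ is almost surely nonzero on $\{U\ne0\}$. The same holds for $L\pm\epsilon L'$ for all but countably many $\epsilon$, and the average of their accuracies tends to $A(L)$ as $\epsilon\to0$. At an arbitrarily small loss, we may thus assume $L\ne0$ almost surely on $\{U\neq0\}$. The second inequality in (2) is then an equality.

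An even signed measure on the sphere that annihilates every $u\mapsto|w\cdot u|$ is zero (Schneider, 2014, §3.5). These functions therefore span a dense subspace of the even continuous functions. So the even function $2|L|\mathbf 1\{\eta L<0\}$ is a limit in probability of finite sums $N=\sum_kc_k|w_k\cdot U|$. Along these sums, $\chi\to\mathbf 1\{\eta L\ge0\}$ in probability, and the first inequality in (2) becomes an equality in the limit.

Finally, $L+N$ is a linear combination of ReLUs of linear forms, which we store as the hidden features of node $i$. Doing this on finitely many pairs $(G,i)$ of total probability close to one gives a network of finite width. ∎

## Appendix B. Analysis of arbitrary GNNs

### B.1 Proof of the Gaussian comparison

Let $Y$ be an observation of a uniform sign $v$, and let $M=\mathbb E[v\mid Y]$. In every case below, $M$ has a symmetric law. For $|h|<1$ put
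$$J_Y(h)=\mathbb E\frac{M^2}{1-h^2M^2},$$
and write $Y\preceq Y'$ if $J_Y\le J_{Y'}$ everywhere. This is the less-noisy order, but we use only the definition.

Let $b(x)=\sum_{k\ge1}x^k/(2k(2k-1))$, so that $\log2-b(M^2)$ is the posterior entropy. The best scores available from $Y$ are
$$Q=\mathbb EM^2=J_Y(0),\qquad I=\mathbb E\,b(M^2)=\int_0^1(1-h)J_Y(h)\,dh.\tag{3}$$

If $Y$ observes a child's label, let $\theta\circ Y$ denote the same data viewed as an observation of the parent's label, across an edge of correlation $\theta$. Its posterior mean is $\theta M$.

**Lemma 1.** *If $Y\preceq Y'$, then $\theta\circ Y\preceq\theta\circ Y'$. Also $(Y,W)\preceq(Y',W)$ for any observation $W$ that is conditionally independent of them given $v$.*

*Proof.* The first claim follows from $J_{\theta\circ Y}(h)=\theta^2J_Y(\theta h)$.

For the second, give $v$ a prior of mean $h$. This multiplies the law of $Y$ by $1+hM$ and changes the posterior mean to $(h+M)/(1+hM)$. By symmetry of $M$, the least mean squared error is
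$$e_Y(h)=1-h^2-(1-h^2)^2J_Y(h).$$
So $Y\preceq Y'$ exactly when $e_Y\ge e_{Y'}$. Now $e_{(Y,W)}(h)=\mathbb E\,e_Y(H)$, where $H$ is the posterior mean after seeing $W$. ∎

**Lemma 2.** *If $|\theta|<1$, $r\in[0,\infty]$ and $\psi(a)=\theta^2\psi(r)$, then $\theta\circ\Gamma_r\preceq\Gamma_a$.*

*Proof.* Let $M_r$ be the posterior mean from $\Gamma_r$. Since $x/(1-h^2x)$ is convex on $[0,1]$, it suffices to prove
$$\mathbb E\,g(\theta^2M_r^2)\le\mathbb E\,g(M_a^2)\quad\text{for continuous convex }g.\tag{4}$$
The two arguments of $g$ have equal means. If $\theta=0$ or $r\in\{0,\infty\}$, the left one is constant and Jensen's inequality applies. So assume $0<\theta<1$ and $0<a<r<\infty$.

The unconditional density of $R$ is $e^{-r/2}\cosh x$ times the $\mathcal N(0,r)$ density. Hence $|M_r|$ has density
$$f_r(x)\propto(1-x^2)^{-3/2}\exp\big(-\operatorname{artanh}^2(x)/(2r)\big),\qquad0<x<1.$$
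Put $o_k=1+\frac13+\dots+\frac1{2k-1}$. Then $\operatorname{artanh}^2x=\sum_{k\ge1}o_kx^{2k}/k$. For $0<x<\theta$ it follows that
$$\Delta(x):=\log\frac{f_a(x)}{\theta^{-1}f_r(x/\theta)}=\text{const}+\sum_{k\ge1}\frac{\beta_k}{2k}x^{2k},$$
where
$$\beta_k=3-\frac{o_k}a-\theta^{-2k}\Big(3-\frac{o_k}r\Big)=(\theta^{-2k}-1)\left[o_k\Big(\frac1r-\frac{1/a-1/r}{\theta^{-2k}-1}\Big)-3\right].$$

The factor multiplying $o_k$ increases to $1/r$, and $o_k$ increases to infinity. So there is a $k_0$ with $\beta_k\le0$ for $k<k_0$ and $\beta_k>0$ for $k\ge k_0$. Consequently
$$x^{1-2k_0}\Delta'(x)=\sum_k\beta_kx^{2(k-k_0)}$$
is strictly increasing. Thus $\Delta'$ changes sign at most once, from negative to positive, and $\{\Delta<0\}$ is an interval $(x_1,x_2)$. It is nonempty because only $f_a$ puts mass on $(\theta,1)$.

The density of $|M_a|$ minus that of $\theta|M_r|$ is therefore negative on $(x_1,x_2)$ and nonnegative elsewhere. We finish with the crossing argument of Karlin and Novikoff (1963). Subtract from $g$ the affine function that agrees with it at $x_1^2$ and $x_2^2$. This does not change the difference between the two sides of (4). The new $g(x^2)$ is nonpositive on $(x_1,x_2)$ and nonnegative elsewhere, which proves (4). ∎

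*Proof of Theorem 3.* Let $Y_j$ be all the data in the subtree at $j$. We show $Y_j\preceq\Gamma_{r_j}$ by induction. It holds at the leaves. Otherwise $Y_j$ consists of $X(j)$, which is equivalent to $\Gamma_{\mu_j^2}$, and the observations $\theta_k\circ Y_k$. These are independent given $v_j$. By Lemmas 1 and 2,
$$\theta_k\circ Y_k\preceq\theta_k\circ\Gamma_{r_k}\preceq\Gamma_{a_k}.$$
Replace them one at a time using Lemma 1. Independent observations $\Gamma_a$ and $\Gamma_{a'}$ are together equivalent to $\Gamma_{a+a'}$, because their sum is sufficient. This completes the induction, and (3) gives the theorem. ∎

### B.2 Inequalities for one Gaussian observation

Let $Z$ be standard normal. The density of $R$, the heat equation and $\operatorname{sech}''=\operatorname{sech}-2\operatorname{sech}^3$ give
$$1-\psi(r)=e^{-r/2}\,\mathbb E\operatorname{sech}(\sqrt rZ),\qquad\psi'(r)=e^{-r/2}\,\mathbb E\operatorname{sech}^3(\sqrt rZ)=\mathbb E(1-M_r^2)^2.\tag{5}$$
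In particular, $\psi$ is smooth on $[0,\infty)$ and $\psi(r)=r-r^2+O(r^3)$. Put $\Lambda(r)=r/\psi(r)$, so that $\Lambda(0)=\Lambda'(0)=1$ and $\kappa^*=\inf_r(\Lambda(r)-1)/r$.

**Lemma 3.** *For all $r>0$,*
$$\Lambda'(r)\ge\tfrac34,\qquad\Lambda(r)\le1+r,\qquad\mathcal I(r)\le\tfrac58\psi(r)+\tfrac3{40}\psi(r)^2.$$
*Moreover $3/4\le\kappa^*\le14/17$.*

*Proof.* **Step 1: moment identities.** For $k=1,3$, let $\mathbb E_k$ denote expectation under the density proportional to $\operatorname{sech}^k(x)\,e^{-x^2/(2r)}$. Put
$$\rho_k=\mathbb E_k\operatorname{sech}^2x,\qquad t_k=\mathbb E_k[x\tanh x]/r,\qquad\zeta=1/(1-\psi).$$
By (5), $\zeta'/\zeta=\rho_1$. Integration by parts gives $\mathbb E_kf'=\mathbb E_k[f\cdot(k\tanh x+x/r)]$. Taking $f=\tanh x$ and $f=x$ yields
$$\rho_k=\frac{k+t_k}{k+1},\qquad\mathbb E_kx^2=r(1-krt_k).$$
Since $x\tanh x\le x^2$, we get $t_k\le1/(1+kr)$.

Cauchy–Schwarz gives $(rt_1)^2\le r(1-rt_1)(1-t_1)/2$, that is, $rt_1^2+(1+r)t_1\le1$. So $t_1\le\tau$, where $\tau\in(0,1)$ solves
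$$r\tau^2+(1+r)\tau=1.\tag{6}$$

**Step 2: a lower bound on $\zeta$.** For a density proportional to $e^{-V}$ with $V''>0$, the inequality of Brascamp and Lieb (1976) gives $\operatorname{Var}x\le\mathbb E[1/V'']$. Apply it to $\mathbb E_1$, where $V''=1/r+\operatorname{sech}^2x$, and then use Jensen's inequality:
$$2\rho_1-1=t_1\ge\mathbb E_1\frac{\operatorname{sech}^2x}{1+r\operatorname{sech}^2x}=\rho_1\,\mathbb E_3\frac1{1+r\operatorname{sech}^2x}\ge\frac{\rho_1}{1+r\rho_3}.$$
By Step 1, $\rho_3\le(4+9r)/(4+12r)$. Hence
$$\rho_1\ge\frac{1+r\rho_3}{1+2r\rho_3}\ge\frac{4+16r+9r^2}{4+20r+18r^2}.\tag{7}$$
Let $p(r)=1+r+3r^3/(8+7r)$. Then
$$\frac{p'}p=\frac{64+112r+121r^2+42r^3}{64+176r+161r^2+73r^3+21r^4}.$$
Subtract this from the last fraction in (7) and clear denominators. The result is $r^2$ times
$$189r^4+237r^3-317r^2-152r+160=(13r^2+7r-12)^2+r(55r^2-54r+16)+20r^4+16.$$
This is positive, since $55r^2-54r+16$ has negative discriminant. As $\zeta(0)=p(0)=1$, we conclude that $\zeta\ge p$.

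In particular $\zeta\ge1+r$, which is $\Lambda\le1+r$. Also $p(2)=45/11$, so $\kappa^*\le\frac{45}{34}-\frac12=\frac{14}{17}$.

**Step 3: the derivative of $\Lambda$.** The inequality $\Lambda'\ge\frac34$ reads $4r\psi'\le4\psi-3\psi^2$. Dividing by $1-\psi$, it becomes $2r(1+t_1)\le\zeta+2-3/\zeta$. By Steps 1 and 2, it suffices to show that
$$F:=p+2-3/p-2r(1+\tau)\ge0.$$
Using (6),
$$\frac{1+r}{r^2}F=\frac{3r}{8+7r}\Big(1+r+\frac3p\Big)-1+2\tau^2.$$
We have $1+r+3/p\ge10/3$, because after clearing denominators this says
$$9r^4-4r^2-18r+16=9(r^2-1)^2+(14r^2-18r+7)\ge0.$$
Substituting $r=(1-\tau)/(\tau+\tau^2)$, we obtain
$$\frac{1+r}{r^2}F\ge2\tau^2-\frac{8-3r}{8+7r}=\frac{16\tau^4+2\tau^3+6\tau^2-11\tau+3}{8\tau^2+\tau+7}.$$
The numerator equals
$$(4\tau^2-\tfrac34)^2+2\tau(\tau-\tfrac12)^2+(14\tau^2-\tfrac{23}2\tau+\tfrac{39}{16}).$$
In both decompositions the final quadratic has negative discriminant. So $\Lambda'\ge\frac34$, and hence $\kappa^*\ge\frac34$.

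**Step 4: cross-entropy.** Step 3 gives $\psi\le r/(1+\frac34r)$. Therefore
$$1-\rho_1=\frac{1-t_1}2\ge\frac r{2(1+r)}\ge\frac38\psi.$$
By (5), $\mathbb EM_r^4=\psi-(1-\psi)(1-\rho_1)\le\frac58\psi+\frac38\psi^2$. On $[0,1]$ we have $b(x)\le\frac x2+(\log2-\frac12)x^2\le\frac x2+\frac{x^2}5$. Inserting these into (3) proves the bound on $\mathcal I$. ∎

### B.3 Proof that linear models are nearly optimal on trees

Put $\xi_j=X(j)\cdot m$. With sums over the children $k$ of $j$, define
$$c_k=\frac{\theta_k^2q_k}{1-\theta_k^2q_k},\qquad s_j=\mu_j^2+\sum_kc_k,\qquad q_j=\frac{s_j}{1+s_j},$$
$$T_k=\frac{\theta_kS_k}{1-\theta_k^2q_k},\qquad S_j=\frac{\mu_j\xi_j+\sum_kT_k}{1+s_j}.$$
At a revealed leaf set $s_j=\infty$, $q_j=1$ and $S_j=v_j$.

**Lemma 4.** *We have $\mathbb E[v_jS_j]=\mathbb ES_j^2=q_j$. Moreover $Q_{\rm lin}=Q(S_i)=q_i$ and $I_{\rm lin}\ge b(q_i)$.*

*Proof.* By induction, $v_jT_k$ has mean and variance $c_k$. The variable $v_j\mu_j\xi_j$ has mean and variance $\mu_j^2$. These variables are independent, so their sum has mean and variance $s_j$. This proves the first claim, and $Q(S_i)=q_i$.

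For optimality, we show by induction that $(\mathbb E\,v_jT)^2\le q_j\mathbb ET^2$ for every linear function $T$ of the subtree at $j$. Split $v_jT$ into independent terms coming from $X(j)$ and from the child subtrees. Their ratios of squared mean to variance are at most $\mu_j^2$ and $c_k$. By Cauchy–Schwarz the ratio for the sum is at most $s_j$, as required. At the root this gives $Q(T)=2\mathbb E\,v_iT-\mathbb ET^2\le q_i$.

Finally, $I(2T)=\mathbb E[v_iT]-\mathbb E\log\cosh T$, and $\log\cosh\sqrt x$ is concave. If $q_i>0$, take $T=\beta S_i/\sqrt{q_i}$ with $\tanh\beta=\sqrt{q_i}$. Then $I(2T)\ge\beta\sqrt{q_i}-\log\cosh\beta=b(q_i)$. ∎

For $0\le\bar\theta<1$ define
$$\kappa(\bar\theta)=\inf\Big\{\frac{\Lambda(r)-\Lambda(a)}{r-a}:\ 0\le a<r,\ \psi(a)\le\bar\theta^2\Big\}.$$
Lemma 3 and the choice $a=0$ give $\frac34\le\kappa(\bar\theta)\le\kappa^*<1$.

**Lemma 5.** *If the edge correlation is at most $\bar\theta$, then $q_j\ge\kappa(\bar\theta)\psi(r_j)$ at every node.*

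*Proof.* Write $\kappa=\kappa(\bar\theta)$ and $D(r)=\Lambda(r)-\kappa r$. Then $D(r)\ge D(a)$ whenever $r\ge a$ and $\psi(a)\le\bar\theta^2$. In particular $D\ge D(0)=1$. Also
$$\frac{\kappa\psi(r)}{1-\kappa\psi(r)}=\frac{\kappa r}{D(r)}.\tag{8}$$
The claim holds at revealed leaves. Let $j$ be any other node, and assume the claim for its children. By (1), $\theta_k^2q_k\ge\kappa\psi(a_k)$, $a_k\le r_j$ and $\psi(a_k)\le\bar\theta^2$. Hence
$$c_k\ge\frac{\kappa a_k}{D(a_k)}\ge\frac{\kappa a_k}{D(r_j)},\qquad\mu_j^2\ge\frac{\kappa\mu_j^2}{D(r_j)}.$$
Summing gives $s_j\ge\kappa r_j/D(r_j)$. By (8), this is $q_j\ge\kappa\psi(r_j)$. ∎

*Proof of Theorem 2 for trees.* Write $\psi=\psi(r_i)$. Theorem 3 and Lemmas 3–5 give $Q_{\rm lin}=q_i\ge\frac34\psi\ge\frac34Q_{\rm all}$, and
$$I_{\rm lin}\ge\frac{q_i}2+\frac{q_i^2}{12}\ge\frac38\psi+\frac3{64}\psi^2\ge\frac35\Big(\frac58\psi+\frac3{40}\psi^2\Big)\ge\frac35I_{\rm all}.\tag{9}$$
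∎

### B.4 From trees to the cSBM

The reduction by revealing a boundary follows Mossel, Neeman and Sly (2015). Fix $\ell\ge1$.

**The local limit.** We use the standard local limit of inhomogeneous random graphs (van der Hofstad, 2024, Chapter 3). The radius-$\ell$ ball, with its labels and weights, converges in law to the first $\ell$ generations of a branching process. A node of weight $\omega$ has $\mathrm{Poisson}(d\omega)$ children with independent size-biased weights. Each child independently copies its parent's label with probability $(1+\theta)/2$.

Given its shape, the limit is therefore a Markov tree model. The size of the ball and its weights are tight. The shape and labels take countably many values, so they converge in total variation, and hence so do they together with the features.

**Upper bound for all models.** Reveal all weights and all labels outside $B=\{j:\operatorname{dist}(i,j)<\ell\}$. This can only increase the optimal scores. The posterior of $v_B$ is proportional to the product of the feature likelihoods, the factors $p_{jk}$ for edges meeting $B$, and the factors $1-p_{jk}$ for non-edges meeting $B$.

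With probability tending to one, the ball is a tree and each edge factor is proportional to $1+\theta v_jv_k$. Since the weights have finite mean,
$$\frac1n\sum_k\omega_k\to1,\qquad\frac1n\sum_k\omega_kv_k\to0,\qquad\frac1n\max_k\omega_k\to0$$
in probability. The logarithm of the non-edge product is thus $-d\sum_{j\in B}\omega_j+o_P(1)$, uniformly in $v_B$.

So the posterior mean $M$ of $v_i$ is within $o_P(1)$ of the tree posterior mean with generation $\ell$ revealed. The optimal scores are the expectations of the bounded continuous functions $M^2$, $b(M^2)$ and $(1+|M|)/2$. Hence $Q_{\rm all}$, $I_{\rm all}$ and $A_{\rm all}$ are at most the expected optimal scores of the limit tree with generation $\ell$ revealed.

**Lower bound for linear models.** Use a linear tree model when the ball belongs to a fixed finite family of trees, and output zero otherwise. Only finitely many labelled balls occur, so the scores converge. Enlarging the family shows that radius-$\ell$ linear models attain the expected linear scores of the limit tree with nothing revealed.

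**The effect of the boundary.** Use superscripts $+$ and $-$ for the recursion with and without revealed labels. We have $c_k=f(s_k)$, where $f(s)=\theta^2s/(1+(1-\theta^2)s)$. If $\theta=0$, the boundary has no effect. Otherwise, since $s_k^+\ge s_k^-\ge\mu^2$,
$$1-\frac{f(s_k^-)}{f(s_k^+)}=\frac{1-s_k^-/s_k^+}{1+(1-\theta^2)s_k^-}\le\delta\Big(1-\frac{s_k^-}{s_k^+}\Big).$$
By induction, a node $j$ in generation $\ell-h$ has $s_j^-\ge(1-\delta^h)s_j^+$. With Lemma 5 this gives
$$q_j^-\ge(1-\delta^h)\,q_j^+\ge(1-\delta^h)\,\kappa(|\theta|)\,\psi(r_j^+).\tag{10}$$
Apply (10) at the root, use Theorem 3 and the chain (9), and average over the tree. This proves Theorem 2 for the cSBM, with the stated factors. ∎

## Appendix C. Analysis of the sharp constant

### C.1 Weakly correlated edges

**Squared loss.** Since $\Lambda'(0)=1>\kappa^*$, there is an $r_1>0$ with $\Lambda'\ge\kappa^*$ on $[0,r_1]$. The quotient defining $\kappa(\bar\theta)$ is at least $\kappa^*$ when $r\le r_1$. For $r>r_1$, the bounds $\Lambda(r)\ge1+\kappa^*r$ and $\Lambda(a)\le1+a$ show that it is at least $\kappa^*-a/r_1$. So $\kappa(\bar\theta)\ge\kappa^*-O(\bar\theta^2)$. Lemma 5 and (10) now prove part 1 for $Q$.

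**Reduction for the other scores.** For a cSBM, choose $\ell$ with $\delta^{\ell-1}\le\bar\theta$ and condition on the limit tree. Compute the linear quantities without revealed labels, and compute the $r_j$ and the posterior means with them. By Appendix B.4, it suffices to prove the remaining bounds along an arbitrary sequence of trees with $\bar\theta\to0$.

By Lemma 5 or (10), uniformly over the children $k$ of the root,
$$c_k\ge\theta_k^2q_k\ge(\kappa^*-o(1))\psi(a_k)=(\kappa^*-o(1))a_k.$$
The last step uses $\psi(a_k)\le\bar\theta^2$. Hence
$$s_i\ge(\kappa^*-o(1))\,r_i.\tag{11}$$
Passing to a subsequence, assume $s_i\to s\in[0,\infty]$.

**The linear model.** We claim that
$$I_{\rm lin}\ge(1-o(1))\,\mathcal I(s_i),\qquad A_{\rm lin}\ge\Phi(\sqrt s)-o(1),\tag{12}$$
where $\Phi$ is the standard normal distribution function. If $s\in\{0,\infty\}$, the first bound follows from Lemma 4, because $b(x/(1+x))/\mathcal I(x)\to1$ at both ends. The second follows from the zero model when $s=0$ and from Chebyshev's inequality when $s=\infty$.

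Suppose $0<s<\infty$. For a zero-field ferromagnetic Ising model, each four-spin correlation is at most the sum of its three pairings (Lebowitz, 1974). After deterministic sign changes of the nodes, the labels form such a model and $S_k$ has nonnegative coefficients. Independent Gaussian noise does not change the fourth cumulant, so $\mathbb ES_k^4\le3q_k^2$. As $\max_kc_k\to0$,
$$\sum_k\mathbb ET_k^4\le3\sum_k(c_k+c_k^2)^2\to0.$$
Lyapunov's theorem gives $v_i(1+s_i)S_i\Rightarrow\mathcal N(s,s)$, with bounded second moments. The model $2(1+s_i)S_i$ therefore proves (12).

**Cross-entropy.** The identity $\mathcal I'=(1-\psi)/2$ (Guo, Shamai and Verdú, 2005) shows that $\mathcal I$ is increasing and concave. So (11) gives $\mathcal I(s_i)\ge(\kappa^*-o(1))\mathcal I(r_i)$. Combine this with (12) and Theorem 3.

**Accuracy.** We may assume $s<\infty$. Let $M_k$ be the posterior mean of $v_k$ from its own subtree. The posterior mean at the root is $\tanh R$, where
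$$R=\mu_i\xi_i+\sum_k\operatorname{artanh}(\theta_kM_k).$$
After multiplication by $v_i$, the child terms are independent and uniformly small. Each has mean and variance $(1+o(1))\theta_k^2\mathbb EM_k^2$, which is at most $(1+o(1))a_k$ by Theorem 3.

Along a further subsequence, $v_iR\Rightarrow\mathcal N(r,r)$, with $r\le s/\kappa^*$ by (11). The optimal accuracy $\frac12+\frac12\mathbb E|\tanh R|$ tends to $\Phi(\sqrt r)$. Since $u\Phi'(u)\le(2\pi e)^{-1/2}$,
$$\Phi(\sqrt{s/\kappa^*})-\Phi(\sqrt s)\le\frac{\log(1/\kappa^*)}{2\sqrt{2\pi e}}.$$
This proves part 1 of Theorem 4. ∎

### C.2 The ordinary cSBM at large degree

Let $\bar q_\ell=\mathbb Eq_i$ on the Poisson tree of depth $\ell$, with nothing revealed. For each ball shape, the best linear score $Q$ lies in $[0,1]$. It is continuous in the second moments, because the feature covariance dominates the identity. So Lemma 4 and the local limit give $\bar q_\ell\uparrow Q_{\rm lin}$.

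**Lower bound.** Let $q'$ be an independent copy of the root value at depth $\ell-1$. Put $u=\theta^2q'$ and $c=u/(1-u)$. The Mecke formula for the Poisson family of children gives
$$\bar q_\ell=\mathbb E\frac{\mu^2}{1+s_i}+d\,\mathbb E\frac c{1+s_i+c}=\mu^2(1-\bar q_\ell)+d\,\mathbb E\frac{u(1-q_i)}{1-uq_i}\ge(\mu^2+\lambda^2\bar q_{\ell-1})(1-\bar q_\ell).$$
Since $Q_{\rm lin}>0$, letting $\ell\to\infty$ gives $\lambda^2(1-Q_{\rm lin})\le1$; compare Abbe et al. (2021, Proposition 4). If $\lambda^2\ge6$, the ratio $Q_{\rm lin}/Q_{\rm all}$ is at least $5/6>\kappa^*$. Otherwise $\theta^2\le6/d$ and part 1 applies.

**Upper bound.** Fix $r>0$ and set $\lambda^2=\Lambda(r)>1$. Jensen's inequality gives $\bar q_\ell/(1-\bar q_\ell)\le\mathbb Es_i$. Therefore
$$\frac{Q_{\rm lin}}{1-Q_{\rm lin}}\le\mu^2+\frac{\lambda^2Q_{\rm lin}}{1-\theta^2},\qquad\text{and so}\qquad\limsup_{\mu\to0}\limsup_{d\to\infty}Q_{\rm lin}\le1-\lambda^{-2}.$$

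Now consider the nonlinear model $\tanh H_i$ on the depth-$\ell$ tree, where
$$H_j=\mu\xi_j+\theta\sum_{k\text{ child of }j}\tanh H_k.$$
Put $x_0=\mu^2$ and $x_h=\mu^2+\lambda^2\psi(x_{h-1})$. We claim that $v_jH_j\Rightarrow\mathcal N(x_h,x_h)$ in generation $\ell-h$ as $d\to\infty$. Indeed, $v_j$ times the child term is compound Poisson with jumps at most $|\theta|\to0$. Its mean is $\lambda^2\mathbb E\tanh(v_kH_k)$ and its variance is $\lambda^2\mathbb E\tanh^2H_k$. By induction, both tend to $\lambda^2\psi(x_{h-1})$. In particular $Q(\tanh H_i)\to\psi(x_\ell)$.

The sequence $x_h$ increases to a limit $x$ with $x>\lambda^2\psi(x)$. Thus $\Lambda(x)>\Lambda(r)$, and $x_\ell>r$ for large $\ell$. For every $\mu>0$ we therefore have $\liminf_{d\to\infty}Q_{\rm all}\ge\psi(r)$. Hence
$$\limsup_{d\to\infty}\,\inf_{\lambda,\mu}\frac{Q_{\rm lin}}{Q_{\rm all}}\le\frac{1-1/\Lambda(r)}{\psi(r)}=\frac1{\psi(r)}-\frac1r.$$
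Taking the infimum over $r$ proves part 2. ∎

### C.3 Sharpness on trees

The upper bound in Appendix C.2 compares averages over a Poisson tree of finite depth. For any $\epsilon,\bar\theta>0$, some realization of that tree, with suitable $r,\mu,\ell,d$, therefore has edge correlation at most $\bar\theta$ and $Q_{\rm lin}<(\kappa^*+\epsilon)Q_{\rm all}$. This proves part 3 for $Q$.

Fix such a tree, with root label $v'$ and optimal scores $Q'_{\rm lin}$ and $Q'_{\rm all}$. Attach a new root with $\mu_i=0$ by an edge of correlation $\eta\to0$. By (3), $I_{\rm all}\ge\eta^2Q'_{\rm all}/2$. For linear $T$,
$$I(2T)=\eta\,\mathbb E[v'T]-\mathbb E\log\cosh T.$$
The map $T\mapsto\mathbb E\log\cosh T$ is smooth and convex on a fixed finite-dimensional space. It is minimized at zero, where its Hessian is the positive definite form $\mathbb ET^2$. It follows that
$$I_{\rm lin}=(1+o(1))\frac{\eta^2}2\sup_{T\ne0}\frac{(\mathbb E\,v'T)^2}{\mathbb ET^2}=(1+o(1))\frac{\eta^2}2Q'_{\rm lin}.$$
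So $I_{\rm lin}/I_{\rm all}<\kappa^*+\epsilon$ for small $\eta$. This completes the proof of Theorem 4. ∎
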